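\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\raw}{\mathrm{raw}}
\newcommand{\cen}{\mathrm{cen}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pnorm}[1]{\lVert #1\rVert_{\wedge}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\bfseries A Dichotomy for Universal Bounds on Cumulant Tensors}
\author{Claude}
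\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang bounded the $n$-th cumulant of a real random variable by its $n$-th absolute moment times a partition sum of order $(n-1)!/\rho^n$. The rate is $\rho\approx0.693$ in general, $1.146$ for centered variables, and $1.317$ for symmetric variables at even orders. The same constants bound the projective norm of the cumulant tensor of a random vector. We determine when they can be improved, for vectors in the finite-dimensional subspaces of a real Banach space $E$, with the tensor norm computed in the subspace.

Only two things can happen. If $E$ contains the spaces $\ell_1^d$ uniformly, all three constants are exactly optimal at every order. Otherwise all three can be replaced by $(n-1)!\,(2/\pi)^n e^{o(n)}$, and the rate $\pi/2$ is optimal. In $\ell_1^d$ the change takes place when the dimension is comparable to the order: along even $n$, the optimal rate tends to $\pi/2$ if and only if $d=o(n)$, and it tends to Zhang's rate if $d/n\to\infty$. All lower bounds come from explicit finitely supported laws.
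\end{abstract}

\section{Introduction}

The moment--cumulant formula writes the $n$-th cumulant as a signed sum over the partitions of an $n$-element set. Estimating each term separately gives a bound that needs only one finite moment. How much this loses depends on how much cancellation the formula is forced to contain.

The termwise estimate uses only the triangle inequality and Lyapunov's inequality, so it applies to random vectors in any normed space. In $\ell_1^d$, for example, it reads
\begin{equation}\label{eq:intro}
\sum_{i_1,\dots,i_n=1}^d\bigl|\kappa(X_{i_1},\dots,X_{i_n})\bigr|
\le C_n\,\E\Bigl(\sum_{i=1}^d|X_i|\Bigr)^n,
\end{equation}
with $C_n$ independent of $d$. We ask in which spaces its constants can be lowered, and by how much. The answer depends on one geometric property of the space, its Rademacher type.

\paragraph{Related Work.}
Three lines of work are close to ours.

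\emph{Partition bounds} are our starting point. Zhang \cite{Zha25} replaced the classical coefficient $n^n$ \cite{PR69} by three explicit partition sums $C_n^{\raw}$, $C_n^{\cen}$ and $C_n^{\sym}$, for arbitrary, centered and symmetric variables, and extended them to individual joint cumulants. Lehner \cite{Leh04} had used analogous sums over noncrossing partitions. Zhang also observed that the Rademacher law has rate $\pi/2$, proved a zero-free disk of that radius for laws on the unit circle, and suggested that a single moment may not suffice to pass the symmetric rate $\operatorname{arcosh}2$. Our results confirm this suggestion in $\ell_1$ and refute it in every space of nontrivial type.

\emph{Tensor-valued moments and cumulants} appear in several settings. Janson and Kaijser \cite{JK12} study moments in projective tensor powers. Cumulants in Hilbert spaces underlie the kernel statistics of \cite{BOS23}, and $\ell_p$ sums of joint cumulants measure the clustering of random fields in \cite{LMN16}. We know of no earlier determination of the optimal growth in $n$ of moment bounds for these tensor norms.

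\emph{Comparisons of tensor norms} are available in a fixed finite-dimensional complex space. There the natural norms on symmetric tensors agree up to factors subexponential in the order \cite{DGR19,Fin22}. Together with the zero-free disk, this points to the rate $\pi/2$ for bounded vectors in a fixed dimension. We need estimates that are uniform in the dimension and allow unbounded vectors, and we use a different method.

\paragraph{Our Contribution.}
Let $E\ne\{0\}$ be a real Banach space, let $n\ge2$, and let $\bullet\in\{\raw,\cen,\sym\}$ denote the class of all, centered or symmetric random vectors. \emph{In the symmetric class, $n$ is always even.} Let $K_n^\bullet(E)$ be the best constant in
\[
\pnorm{\kappa_n(X)}\le K_n^\bullet(E)\,\E\norm{X}^n ,
\]
where $X$ belongs to the class and takes values in a finite-dimensional subspace of $E$, and $\pnorm{\cdot}$ is the projective norm over that subspace. Put
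\[
A_n=(n-1)!\,(2/\pi)^n .
\]
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Exact optimality in $\ell_1$.} In each class and at every order, $K_n^\bullet(\ell_1)=C_n^\bullet$. For instance, the best dimension-free constants in \eqref{eq:intro} for $n=2,3,4,5,\dots$ are $2,6,26,150,\dots$, and for centered vectors they are $1,1,4,11,\dots$.

\item \textbf{A dichotomy.} If $E$ contains the spaces $\ell_1^d$ uniformly, then $K_n^\bullet(E)=C_n^\bullet$ for every class and order. In every other space, $K_n^\bullet(E)=A_ne^{o(n)}$ in all three classes. Hence any improvement of one constant at one order forces the rate $\pi/2$ in every class.

\item \textbf{A dimension threshold.} The rate is $\pi/2$ for every sequence of spaces of dimension $o(n)$. For $\ell_1^d$ along even $n$, the condition $d=o(n)$ is also necessary. If $d/n\to\infty$, Zhang's three rates are optimal in $\ell_1^d$.
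\end{enumerate}
The upper bounds in (ii) and (iii) come from a single inequality, Theorem~\ref{thm:upper}, which involves only the average norm of a sum of $n$ vectors with random signs.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} derives the dichotomy from two estimates. These are proved in Sections~\ref{sec:cancel} and~\ref{sec:translation}. Section~\ref{sec:dimension} treats the dependence on the dimension, and Section~\ref{sec:applications} gives consequences for arrays of joint cumulants. Section~\ref{sec:discussion} lists what remains open.

\section{Technical Preliminaries}\label{sec:prelim}

\subsection{Cumulant Tensors and the Partition Constants}

Let $F$ be a finite-dimensional real normed space. The \emph{projective norm} of $u\in F^{\otimes n}$ is
\[
\pnorm{u}=\sup\Bigl\{|L(u)|:\ L \text{ is $n$-linear on }F,\ \ |L(x_1,\dots,x_n)|\le\prod_j\norm{x_j}\Bigr\}.
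\]
It is the largest norm that gives each $x_1\otimes\dots\otimes x_n$ the value $\prod_j\norm{x_j}$. For Euclidean $F$ it is the nuclear norm. For $F=\ell_1^d$ it is the sum $\norm{u}_1$ of the absolute values of the entries.

Let $X$ be an $F$-valued random vector with $\E\norm{X}^n<\infty$, and let $\PP(n)$ be the set of partitions of $[n]=\{1,\dots,n\}$. For $\tau\in\PP(n)$, take independent copies $(X_B)_{B\in\tau}$ of $X$, and write $B(j)$ for the block containing $j$. Set $m_k(X)=\E X^{\otimes k}$ and
\begin{equation}\label{eq:def}
m_\tau(X)=\E\bigl[X_{B(1)}\otimes\dots\otimes X_{B(n)}\bigr],\qquad
\kappa_n(X)=\sum_{\tau\in\PP(n)}(-1)^{|\tau|-1}(|\tau|-1)!\,m_\tau(X).
\end{equation}
The entries of $\kappa_n(X)$ in a basis are the joint cumulants of the coordinates of $X$ \cite{Spe83}.

\begin{definition}\label{def:K}
The constant $K_n^\bullet(E)$ is the supremum of $\pnorm{\kappa_n(X)}/\E\norm{X}^n$ over all finite-dimensional subspaces $F\subseteq E$ and all $F$-valued $X$ in the class $\bullet$ with $0<\E\norm{X}^n<\infty$. The norm is that of $F^{\otimes n}$. The \emph{optimal rate at order $n$} is
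\[
\rho_n^\bullet(E)=\bigl((n-1)!/K_n^\bullet(E)\bigr)^{1/n}.
\]
\end{definition}

These constants increase with $E$, and $K_n^{\sym}\le K_n^{\cen}\le K_n^{\raw}$.

Let $\PP_{\raw}(n)=\PP(n)$. Let $\PP_{\cen}(n)$ consist of the partitions without singletons, and $\PP_{\sym}(n)$ of those whose blocks all have even size. Zhang's constants are
\[
C_n^\bullet=\sum_{\tau\in\PP_\bullet(n)}(|\tau|-1)!.
\]
By \cite[Section 4]{Zha25}, $((n-1)!/C_n^\bullet)^{1/n}\to\rho_\bullet$, where $\rho_{\raw}=\ln2$, $\rho_{\cen}$ is the positive root of $e^\rho=2+\rho$, and $\rho_{\sym}=\operatorname{arcosh}2$. The same section shows that $C_n^{\raw}/(n-1)!$ is the coefficient of $x^{n-1}$ in $2/(2-e^x)$. This series has positive coefficients, so evaluating it at $x=1/2$ gives
\begin{equation}\label{eq:crude}
C_n^{\raw}\le 6\cdot2^{n-1}(n-1)!\le 6^n(n-1)!.
\end{equation}

\begin{lemma}\label{lem:baseline}
For every $E$, we have $K_n^\bullet(E)\le C_n^\bullet$.
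\end{lemma}
\begin{proof}
This is the argument of \cite{Zha25}. If $X$ is in the class $\bullet$, then $m_\tau(X)=0$ for $\tau\notin\PP_\bullet(n)$. For the other partitions, Lyapunov's inequality gives $\pnorm{m_\tau(X)}\le\prod_{B\in\tau}\E\norm{X}^{|B|}\le\E\norm{X}^n$.
\end{proof}

\subsection{A Scalar Benchmark at Every Order}

For even $n$, the next lemma is the Rademacher example of \cite{Zha25}. A small bias handles odd $n$.

\begin{lemma}\label{lem:coin}
For every $E\neq\{0\}$, we have $K_n^\bullet(E)\ge A_n/20$.
\end{lemma}
\begin{proof}
It suffices to treat $E=\R$. Let $Z=\pm1$ have mean $\tanh\theta$, with $\theta\ge0$. Its cumulant generating function is $\log\cosh(\theta+t)-\log\cosh\theta$. The product formula for $\cosh$ gives
\[
\kappa_n(Z-\E Z)=\kappa_n(Z)=-(n-1)!\sum_{j\in\mathbb Z}\bigl(i\pi(j+\tfrac12)-\theta\bigr)^{-n}\qquad(n\ge2).
\]
For even $n$, take $\theta=0$. Then $Z$ is symmetric, all terms have the same sign, and $|\kappa_n(Z)|\ge2A_n$.

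For odd $n\ge3$, take $\theta=\frac\pi2\tan\frac{\pi}{2n}$. The terms $j=0$ and $j=-1$ are then real and equal, with modulus $(\frac2\pi\cos\frac\pi{2n})^n$. Hence
\[
|\kappa_n(Z)|\ge2A_n\Bigl(\cos^n\frac{\pi}{2n}-\sum_{j\ge1}(2j+1)^{-3}\Bigr)
\ge2A_n\Bigl(1-\frac{\pi^2}{24}-0.06\Bigr)\ge A_n .
\]
Finally, $n\theta\le\frac{3\pi}2\tan\frac\pi6<\ln20$, so $\E|Z-\E Z|^n\le(1+\theta)^n\le20$.
\end{proof}

\subsection{Rademacher Averages and Type}

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs, and define
\[
\beta_n(E)=\frac1n\sup_{\norm{x_1},\dots,\norm{x_n}\le1}\E\Bigl\|\sum_{j=1}^n\varepsilon_jx_j\Bigr\|.
\]
Then $1/n\le\beta_n(E)\le1$. Splitting a sum into groups of at most $n$ terms shows that, for every $k$,
\begin{equation}\label{eq:groups}
\E\Bigl\|\sum_{j=1}^k\varepsilon_jx_j\Bigr\|\le(k+n)\,\beta_n(E)\max_j\norm{x_j}.
\end{equation}

The space $E$ has \emph{type $p$} with constant $T_p$ if $\E\norm{\sum_j\varepsilon_jx_j}\le T_p(\sum_j\norm{x_j}^p)^{1/p}$ for all finite sequences. In that case $\beta_n(E)\le T_p\,n^{1/p-1}$. The type is \emph{nontrivial} if $p>1$. The space \emph{contains the spaces $\ell_1^d$ uniformly} if, for every $d$ and every $\lambda>1$, there is a linear map $J:\ell_1^d\to E$ with $\norm{x}_1\le\norm{Jx}\le\lambda\norm{x}_1$.

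\begin{theorem}[Pisier \cite{Pis73}; see also \cite{MP76}]\label{thm:pisier}
A real Banach space has type $p$ for some $p>1$ if and only if it does not contain the spaces $\ell_1^d$ uniformly.
\end{theorem}

\section{Main Results: A Dichotomy for the Optimal Constants}\label{sec:main}

\subsection{Exact Optimality in \texorpdfstring{$\ell_1$}{l1}}

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $d\ge16n$. Each class $\bullet$ contains a finitely supported vector $X$ on the unit sphere of $\ell_1^d$ such that
\[
\norm{\kappa_n(X)}_1\ge C_n^\bullet\exp\bigl(-5n\sqrt{n/d}\,\bigr).
\]
In the raw and symmetric classes, the bound $C_n^\bullet\exp(-2n^2/d)$ can be achieved for every $d\ge2n$. In particular, $K_n^\bullet(\ell_1)=C_n^\bullet$.
\end{theorem}

\begin{proof}
Let $Y$ be a finitely supported unit vector in $\ell_1^D$, and let $N\ge2n$. Place $Y$ in one of $N$ disjoint groups of $D$ coordinates, chosen uniformly and independently of $Y$. The resulting unit vector $X\in\ell_1^{DN}$ is centered or symmetric whenever $Y$ is. By Lemma~\ref{lem:spread} below,
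\begin{equation}\label{eq:spread}
\norm{\kappa_n(X)}_1\ge e^{-2n^2/N}\sum_{\tau\in\PP(n)}(|\tau|-1)!\prod_{B\in\tau}\norm{m_{|B|}(Y)}_1 .
\end{equation}

Take $D=1$ and $N=d$. For $Y=1$ the sum is $C_n^{\raw}$, and for a uniform sign $Y$ it is $C_n^{\sym}$. Since $2n^2/d\le5n\sqrt{n/d}$, this settles both assertions in these two classes.

For the centered class, index the coordinates by the cells of a $q\times q$ grid, where $q\ge2$. With probability $1/2$, let $Y$ be $1/q$ times the indicator of a uniformly chosen row. Otherwise let $Y$ be $-1/q$ times the indicator of a uniformly chosen column. The entry of $m_k(Y)$ at a $k$-tuple of cells is
\[
\frac{1}{2q^{k+1}}\Bigl(\mathbf 1\{\text{the cells share a row}\}+(-1)^k\,\mathbf 1\{\text{the cells share a column}\}\Bigr).
\]
Each condition holds for $q^{k+1}$ tuples, and both hold for $q^2$ tuples. Thus $\norm{m_k(Y)}_1$ equals $1$ for even $k$ and $1-q^{1-k}$ for odd $k$. In particular, $\E Y=0$. A partition without singletons has at most $n/3$ odd blocks, so the sum in \eqref{eq:spread} is at least
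\[
(1-q^{-2})^{n/3}\,C_n^{\cen}\ge e^{-n/q^2}\,C_n^{\cen}.
\]
Put $\lambda=\sqrt{d/n}\ge4$, $q=\lfloor\sqrt\lambda\rfloor$ and $N=\lfloor\lambda n\rfloor$. Then $q^2N\le d$, $q^2\ge4\lambda/9$ and $N\ge7\lambda n/8\ge2n$. Therefore $2n^2/N+n/q^2\le5n/\lambda$, as required.

The last assertion follows by letting $d\to\infty$ and using Lemma~\ref{lem:baseline}.
\end{proof}

\subsection{A Bound in Terms of Rademacher Averages}

\begin{theorem}\label{thm:upper}
For every real Banach space $E\ne\{0\}$, every $n\ge2$ and each class $\bullet$,
\[
\frac{A_n}{20}\le K_n^\bullet(E)\le A_n\exp\bigl(90\,n\,\beta_n(E)^{1/4}\bigr).
\]
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:coin}. Put $\delta=30\beta_n(E)^{1/4}$, so that $\delta\ge30n^{-1/4}$. We must show that $K_n^{\raw}(E)\le A_ne^{3n\delta}$. If $\delta>1$, this follows from Lemma~\ref{lem:baseline} and \eqref{eq:crude}, because $6<2e^3/\pi$.

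If $\delta\le1$, Proposition~\ref{prop:key} below gives
\[
K_n^{\raw}(E)\le\frac{400}{\delta^2}\Bigl(\frac{n}{er}\Bigr)^ne^{n\delta^2/400},
\qquad r=\Bigl(\frac\pi2-\delta\Bigr)e^{-\delta}.
\]
We have $400/\delta^2\le\sqrt n$ and $\sqrt n\,(n/e)^n\le n!$. Also $n\le e^{n\delta/10}$, since $n\delta/10\ge3n^{3/4}$. By convexity, $-\ln(1-2\delta/\pi)\le1.1\,\delta$ on $[0,1]$, so $1/r\le(2/\pi)e^{2.1\delta}$. Altogether,
\[
K_n^{\raw}(E)\le A_n\exp\bigl((0.1+2.1+0.0025)\,n\delta\bigr)\le A_ne^{3n\delta}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:infinite}
The upper bound extends to every Bochner measurable $E$-valued $X$ with $\E\norm{X}^n<\infty$, with the norm of the completed projective tensor power of $E$. Indeed, simple vectors are dense in $L^n(E)$, the map \eqref{eq:def} is continuous on $L^n(E)$, and enlarging the underlying space cannot increase a projective norm.
\end{remark}

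\subsection{The Dichotomy}

\begin{theorem}\label{thm:dichotomy}
Every real Banach space $E\ne\{0\}$ satisfies exactly one of the following.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The space $E$ contains the spaces $\ell_1^d$ uniformly, and $K_n^\bullet(E)=C_n^\bullet$ for every class and order.
\item The space $E$ has type $p>1$ with some constant $T_p$, and for every class and order,
\[
\frac{A_n}{20}\le K_n^\bullet(E)\le A_n\exp\Bigl(90\,T_p^{1/4}\,n^{\frac34+\frac1{4p}}\Bigr).
\]
In particular, $\rho_n^\bullet(E)\to\pi/2$ in all three classes.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:pisier}, exactly one of the two geometric conditions holds. In case (ii), apply Theorem~\ref{thm:upper} with $\beta_n(E)\le T_pn^{1/p-1}$.

In case (i), take $J:\ell_1^d\to E$ with $\norm{x}_1\le\norm{Jx}\le\lambda\norm{x}_1$, let $F$ be its range, and take $X$ from Theorem~\ref{thm:lower}. The map $J^{-1}:F\to\ell_1^d$ is a contraction, and hence so is its $n$-th tensor power. It follows that $\pnorm{\kappa_n(JX)}\ge\norm{\kappa_n(X)}_1$, while $\E\norm{JX}^n\le\lambda^n$. Let $\lambda\to1$ and $d\to\infty$, and combine with Lemma~\ref{lem:baseline}.
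\end{proof}

\begin{table}[ht]
\centering
\caption{Limits of the optimal rate $\rho_n^\bullet$. The last two rows are proved in Section~\ref{sec:dimension}.}
\medskip
\begin{tabular}{@{}lccc@{}}
\toprule
\textbf{Space} & \textbf{Raw} & \textbf{Centered} & \textbf{Symmetric}\\
\midrule
Contains the spaces $\ell_1^d$ uniformly & $0.693\ldots$ & $1.146\ldots$ & $1.316\ldots$\\
Has nontrivial type & $\pi/2$ & $\pi/2$ & $\pi/2$\\
$\ell_1^d$ with $d/n\to\infty$ & $0.693\ldots$ & $1.146\ldots$ & $1.316\ldots$\\
Any norm in dimension $o(n)$ & $\pi/2$ & $\pi/2$ & $\pi/2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Analysis of Cancellation in \texorpdfstring{$\ell_1$}{l1}}\label{sec:cancel}

In the theory of point processes, moment and cumulant measures split into mutually singular parts carried by the different diagonals \cite{DVJ03}. For a single random point with a diffuse law, each partition in \eqref{eq:def} has its own diagonal, so no two terms cancel. The next lemma is a finite version of this observation, for a point carrying a vector mark. Its loss is subexponential as soon as $N/n\to\infty$, although $n$ samples from $[N]$ may still have many coincidences.

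\begin{lemma}\label{lem:spread}
Let $Y$ be a finitely supported vector in $\ell_1^D$, and let $\xi$ be uniform on $[N]$ and independent of $Y$, where $N\ge n$. Define $X\in\ell_1^{DN}$ by $X_{i,a}=Y_i\mathbf 1\{\xi=a\}$. Then
\[
\norm{\kappa_n(X)}_1\ge\Bigl(\prod_{j=0}^{n-1}\frac{N-j}{N+j}\Bigr)\sum_{\tau\in\PP(n)}(|\tau|-1)!\prod_{B\in\tau}\norm{m_{|B|}(Y)}_1 .
\]
For $N\ge2n$, the factor in parentheses is at least $e^{-2n^2/N}$.
\end{lemma}

\begin{proof}
Put $u_\tau=(-1)^{|\tau|-1}(|\tau|-1)!\,m_\tau(Y)$. The sum in the statement is $\sum_\tau\norm{u_\tau}_1$. Write $\tau\le\sigma$ when $\tau$ refines $\sigma$.

Fix $(a_1,\dots,a_n)\in[N]^n$, and let $\sigma$ be the partition of $[n]$ into its level sets. Fixing these second indices in $m_\tau(X)$ leaves the tensor $N^{-|\tau|}m_\tau(Y)$ if $\tau\le\sigma$, and zero otherwise. The corresponding slice of $\kappa_n(X)$ is therefore
\[
v_\sigma=\sum_{\tau\le\sigma}N^{-|\tau|}u_\tau .
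\]
Counting the tuples with given level sets, we obtain
\begin{equation}\label{eq:falling}
\norm{\kappa_n(X)}_1=\sum_\sigma N(N-1)\cdots(N-|\sigma|+1)\,\norm{v_\sigma}_1 .
\end{equation}

M\"obius inversion on the partition lattice \cite{Spe83} gives $u_\tau=N^{|\tau|}\sum_{\sigma\le\tau}\mu(\sigma,\tau)v_\sigma$. Here $|\mu(\sigma,\tau)|=\prod_{B\in\tau}(k_B-1)!$, where $k_B$ is the number of blocks of $\sigma$ inside $B$. This product counts the permutations of the blocks of $\sigma$ whose cycles merge them into $\tau$. The sum of $N^{\#\text{cycles}}$ over all permutations of $k$ objects is $N(N+1)\cdots(N+k-1)$. Consequently,
\[
\sum_\tau\norm{u_\tau}_1\le\sum_\sigma\norm{v_\sigma}_1\sum_{\tau\ge\sigma}|\mu(\sigma,\tau)|N^{|\tau|}
=\sum_\sigma N(N+1)\cdots(N+|\sigma|-1)\,\norm{v_\sigma}_1 .
\]
Since $|\sigma|\le n$, a termwise comparison with \eqref{eq:falling} proves the inequality. For $N\ge2n$ and $j<n$, we have $(N+j)/(N-j)\le1+4j/N\le e^{4j/N}$, which gives the last assertion.
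\end{proof}

\section{Analysis of the Translation Operator}\label{sec:translation}

The zero-free disk in \cite{Zha25} rests on the inequality $\Re e^a>0$ for $|a|<\pi/2$. That argument controls a cumulant tensor on powers of one linear functional, whereas the projective norm requires all multilinear forms. We turn the same inequality into a contraction estimate for operators on polynomials.

Fix a finite-dimensional subspace $F\subseteq E$. Give $F_\CC=F\oplus iF$ the Bochnak norm (see \cite{DGR19}),
\[
\norm{z}=\inf\Bigl\{\sum_l|\lambda_l|\,\norm{x_l}:\ z=\sum_l\lambda_lx_l,\ \lambda_l\in\CC,\ x_l\in F\Bigr\}.
\]
This is a complex norm, and taking real parts shows that it extends the norm of $F$. Let $\mathcal Q$ be the finite-dimensional space of holomorphic polynomials of degree at most $n$ on $F_\CC$. For $x\in F$, define the operator $S_x$ on $\mathcal Q$ by $(S_x\Phi)(y)=\Phi(y+x)$.

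\subsection{The Cumulant as an Operator Logarithm}

\begin{lemma}\label{lem:log}
Let $X$ be $F$-valued with $\E\norm{X}^n<\infty$, and put $T=\E S_X$. Let $L$ be an $n$-linear form on $F$, extended complex-multilinearly to $F_\CC$, and put $P(z)=L(z,\dots,z)$. For every $0<h<1$,
\[
L(\kappa_n(X))=-\sum_{k\ge1}\frac1k\,\bigl((I-hT)^kP\bigr)(0).
\]
\end{lemma}

\begin{proof}
Let $X_1,X_2,\dots$ be independent copies of $X$. By inclusion--exclusion,
\begin{align*}
\bigl((T-I)^jP\bigr)(0)
&=\sum_{G\subseteq[j]}(-1)^{j-|G|}\,\E P\Bigl(\sum_{l\in G}X_l\Bigr)\\
&=\sum_{f:[n]\to[j]\text{ onto}}\E L(X_{f(1)},\dots,X_{f(n)})
=j!\sum_{|\tau|=j}L(m_\tau(X)).
\end{align*}
This vanishes unless $1\le j\le n$. Expand $(I-hT)^k=((1-h)I-h(T-I))^k$ by the binomial theorem, and use
\[
\sum_{k\ge j}\frac1k\binom kj(1-h)^{k-j}h^j=\frac{h^j}j\sum_{k\ge j}\binom{k-1}{j-1}(1-h)^{k-j}=\frac1j .
\]
The right side of the asserted identity becomes $\sum_j(-1)^{j-1}(j-1)!\sum_{|\tau|=j}L(m_\tau(X))$, which is $L(\kappa_n(X))$.
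\end{proof}

\subsection{A Smoothed Weight}

For the rest of this section, assume that $\delta=30\beta_n(E)^{1/4}\le1$, and put
\[
b=e^\delta,\qquad r=\frac{\pi/2-\delta}{b},\qquad h=\frac{\delta}{10},\qquad s=\frac{288}{\delta^2}.
\]
We smooth the norm by adding a random combination of given vectors. Similar random potentials are used in online learning \cite{RSS12}.

\begin{lemma}\label{lem:weight}
Let $x_1,\dots,x_k\in F$ have norm at most $b$. There is an $r$-Lipschitz function $\psi:F_\CC\to\R$ with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We have $\psi(y)\ge r\norm{y}$ for all $y$, and $\psi(0)\le(k+n)\delta^2/400$.
\item For every $y\in F_\CC$ and $j\le k$, there is $a\in\CC$ with $|a|\le\pi/2-\delta$ such that
\[
\psi(y+wx_j)\le\psi(y)+\Re(aw)+\frac{\delta^2|w|^2}{144}\qquad(w\in\CC).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z_1,\dots,Z_k$ be independent and uniform on the square $\{w\in\CC:|\Re w|,|\Im w|\le s\}$. Set
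\[
\psi(y)=r\,\E\Bigl\|y+\sum_{j=1}^kZ_jx_j\Bigr\|.
\]
This function is $r$-Lipschitz, and $\psi(y)\ge r\norm{y}$ by Jensen's inequality. To bound $\psi(0)$, treat the real and imaginary parts of the $Z_j$ separately, condition on their absolute values, and apply \eqref{eq:groups}. This gives
\[
\psi(0)\le2rbs\,(k+n)\beta_n(E)\le\frac{288\pi}{30^4}(k+n)\delta^2\le\frac{(k+n)\delta^2}{400}.
\]

For (ii), write $u(w)=\psi(y+wx_j)$ and identify $\CC$ with $\R^2$. Then $u=v*\varphi$, where $\varphi$ is the density of $Z_j$ and
\[
v(w)=r\,\E\Bigl\|y+wx_j+\sum_{l\ne j}Z_lx_l\Bigr\|
\]
is $rb$-Lipschitz. Hence $\nabla u=(\nabla v)*\varphi$ has length at most $rb=\pi/2-\delta$. Moreover,
\[
\norm{\varphi(\cdot-w)-\varphi}_{L^1}\le\frac{|\Re w|+|\Im w|}{s}\le\frac{\sqrt2\,|w|}{s},
\]
so $\nabla u$ is Lipschitz with constant $\sqrt2\,rb/s\le4/s$. Taylor's formula gives $u(w)\le u(0)+\nabla u(0)\cdot w+2|w|^2/s$. Writing $\nabla u(0)\cdot w$ as $\Re(aw)$ proves (ii).
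\end{proof}

\subsection{Contraction and Truncation}

For $\psi$ as in Lemma~\ref{lem:weight}, define a norm on $\mathcal Q$ by
\[
\norm{\Phi}_\psi=\sup_{y\in F_\CC}|\Phi(y)|\,e^{-\psi(y)}.
\]
It is finite because $\psi(y)\ge r\norm y$. We use the same symbol for the induced operator norm.

\begin{lemma}\label{lem:contract}
Let $x_1,\dots,x_k$ and $\psi$ be as in Lemma~\ref{lem:weight}.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every $j\le k$, we have $\norm{I-hS_{x_j}}_\psi\le1-3h\delta/50$.
\item For every $x\in F$ with $\norm{x}>b$, we have $\norm{S_x-I}_\psi\le e^\pi(\norm{x}/b)^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\Phi\in\mathcal Q$ with $\norm{\Phi}_\psi\le1$, and fix $y\in F_\CC$.

(i) Take $a$ from Lemma~\ref{lem:weight}(ii). The entire function
\[
g(w)=\Phi(y+wx_j)\,e^{-\psi(y)-aw}
\]
satisfies $|g(w)|\le\exp(\delta^2|w|^2/144)$. Thus $|g(0)|\le1$, and Cauchy's estimates on $|w|=12/\delta$ give
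\[
|g(1)-g(0)|\le e\sum_{l\ge1}(\delta/12)^l\le\frac{e\delta}{11}\le\frac\delta4 .
\]
Since $|a|\le\pi/2-\delta$, we have $1/5\le|e^a|\le5$ and $\Re e^a\ge|e^a|\sin\delta\ge\frac45\delta|e^a|$. Using $\sqrt{1+t}\le1+t/2$ and $h|e^a|/2\le\delta/4$, we get
\[
|1-he^a|\le1-h\Re e^a+\tfrac12h^2|e^a|^2\le1-\bigl(\tfrac45-\tfrac14\bigr)h\delta|e^a|.
\]
Therefore
\begin{align*}
e^{-\psi(y)}\,|\Phi(y)-h\Phi(y+x_j)|&=|g(0)-he^ag(1)|
\le|1-he^a|+\tfrac14h\delta|e^a|\\
&\le1-\tfrac3{10}h\delta|e^a|\le1-\tfrac3{50}h\delta .
\end{align*}

(ii) Write $\Phi(y+wx)=\sum_{l=0}^nc_lw^l$. On the circle $|w|=2b/\norm{x}$, this polynomial has modulus at most $e^{\psi(y)+2rb}\le e^{\psi(y)+\pi}$. Since $l\le n$ and $\norm x>b$, Cauchy's estimates give $|c_l|\le e^{\psi(y)+\pi}\,2^{-l}(\norm{x}/b)^n$. Summing over $1\le l\le n$ proves the claim.
\end{proof}

\begin{proposition}\label{prop:key}
If $\delta=30\beta_n(E)^{1/4}\le1$ and $r=(\pi/2-\delta)e^{-\delta}$, then
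\[
K_n^{\raw}(E)\le\frac{400}{\delta^2}\Bigl(\frac n{er}\Bigr)^ne^{n\delta^2/400}.
\]
\end{proposition}

\begin{proof}
By homogeneity, it suffices to consider an $F$-valued $X$ with $\E\norm{X}^n=1$. Let $L$ be an $n$-linear form of norm at most one, and define $P$ and $T$ as in Lemma~\ref{lem:log}. The definition of the norm on $F_\CC$ gives $|P(z)|\le\norm{z}^n$. Put
\[
Y=X\,\mathbf 1\{\norm{X}\le b\},\qquad R=\E\bigl[(S_X-I)\,\mathbf 1\{\norm{X}>b\}\bigr].
\]
Then $T=\E S_Y+R$. For independent copies $Y_1,\dots,Y_k$ of $Y$, it follows that
\begin{equation}\label{eq:product}
(I-hT)^k=\E\prod_{j=1}^k\bigl(I-hS_{Y_j}-hR\bigr).
\end{equation}

Fix a realization of $Y_1,\dots,Y_k$, and let $\psi$ be the weight that Lemma~\ref{lem:weight} assigns to these vectors. The operator $R$ is deterministic. By Lemma~\ref{lem:contract}(ii) and $1/n\le\beta_n(E)=(\delta/30)^4$,
\[
\norm{R}_\psi\le e^\pi e^{-n\delta}\le\frac{24}{n\delta}\le\frac{24\,\delta^3}{30^4}\le\frac{\delta}{100}.
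\]
By Lemma~\ref{lem:contract}(i), each factor in \eqref{eq:product} then has norm at most $1-h\delta/20=1-\delta^2/200$. We also have
\[
\norm{P}_\psi\le\sup_{t\ge0}t^ne^{-rt}=\Bigl(\frac n{er}\Bigr)^n,
\qquad
|\Phi(0)|\le e^{(k+n)\delta^2/400}\norm{\Phi}_\psi\quad(\Phi\in\mathcal Q).
\]
These three bounds do not depend on the realization. Multiplying them and averaging gives
\[
\bigl|\bigl((I-hT)^kP\bigr)(0)\bigr|\le\Bigl(\frac n{er}\Bigr)^ne^{(n-k)\delta^2/400}.
\]
Insert this in Lemma~\ref{lem:log}, use $\sum_{k\ge1}e^{-k\delta^2/400}\le400/\delta^2$, and take the supremum over $L$.
\end{proof}

\section{The Dimension Threshold}\label{sec:dimension}

The examples in Theorem~\ref{thm:lower} need more coordinates than the order. We now show that any fixed positive ratio of dimension to order already rules out the rate $\pi/2$.

\subsection{A Perturbation of the Rademacher Law}

\begin{theorem}\label{thm:small}
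There is an absolute constant $c>0$ such that, for every even $n$ and every integer $d$ with $1\le d\le cn$,
\[
K_n^{\sym}(\ell_1^{d+1})\ge e^{cd}A_n .
\]
\end{theorem}

\begin{proof}
Let $e_0,\dots,e_d$ be the standard basis, and let $\eta>0$ be small. Let $X$ take each of the values $\pm e_0$ with probability $1/(2(1+\eta))$, and each of $\pm e_1,\dots,\pm e_d$ with probability $\eta/(2d(1+\eta))$. This is a symmetric unit vector. All implied constants below are absolute.

\smallskip\noindent\emph{Step 1: the generating function.}
Let $W$ be the commutative Banach algebra of complex power series in $t_1,\dots,t_d$, normed by the sum of the absolute values of the coefficients. Evaluation at a point of the closed unit polydisc is a contractive homomorphism, and these evaluations separate the elements of $W$. Put
\[
Q=\bigl\langle\kappa_n(X),(1,t_1,\dots,t_d)^{\otimes n}\bigr\rangle,\qquad
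U(z)=\frac1d\sum_{j=1}^d\cos(zt_j),\qquad f(z)=\cos z+\eta\,U(z).
\]
Then $\norm{Q}_W\le\norm{\kappa_n(X)}_1$. Since $f(z)=(1+\eta)\,\E\exp(iz\langle(1,t),X\rangle)$, the coefficient of $z^{n-1}$ in $f'/f$ is $i^nQ/(n-1)!$.

\smallskip\noindent\emph{Step 2: the dominant zeros.}
The series $U(z)$ is majorized in norm by $\cosh$. It is therefore bounded and Lipschitz on bounded sets of arguments $z\in W$, uniformly in $d$. For $\eta$ below an absolute constant, the map
\[
w\mapsto\arcsin\bigl(\eta\,U(\pi/2+w)\bigr)
\]
is a contraction of the closed unit ball of $W$ into itself. Its fixed point satisfies $\norm w_W=O(\eta)$, and hence $w=\eta U(\pi/2)+O(\eta^2)$. The element $\zeta=\pi/2+w$ satisfies $f(\zeta)=0$, because $\cos\zeta=-\sin w$. Taking the logarithm of $1+2w/\pi$, we obtain
\begin{equation}\label{eq:zeta}
\zeta=\frac\pi2\exp\Bigl(\frac{2\eta}{\pi}\,U(\pi/2)+V\Bigr),\qquad\norm{V}_W=O(\eta^2).
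\end{equation}

We may also assume that $\eta\cosh3\le\frac12\min_{|z|=3}|\cos z|$. On the circle $|z|=3$, the element $f(z)$ is then invertible in $W$, and $\norm{f'(z)/f(z)}_W=O(1)$. At each point $t$ of the polydisc, Rouch\'e's theorem shows that $f$ has exactly two zeros in $|z|<3$. As $f$ is even, they are $\pm\zeta(t)$. Since $n$ is even, the residue theorem gives
\[
\frac{i^nQ}{(n-1)!}+2\zeta^{-n}=\frac1{2\pi i}\oint_{|z|=3}\frac{f'(z)}{f(z)}\,\frac{\mathrm dz}{z^n}
\]
at each such $t$, and hence in $W$. Consequently,
\begin{equation}\label{eq:residue}
\norm{\kappa_n(X)}_1\ge(n-1)!\,\bigl(2\norm{\zeta^{-n}}_W-O(3^{-n})\bigr).
\end{equation}

\smallskip\noindent\emph{Step 3: the gain from each coordinate.}
Let $\gamma(\alpha)=\norm{\exp(-\alpha\cos(\pi t_1/2))}_W$. As $\alpha\downarrow0$,
\[
\gamma(\alpha)=\norm{1-\alpha\cos(\pi t_1/2)}_W+O(\alpha^2)=1+\alpha\bigl(\cosh(\pi/2)-2\bigr)+O(\alpha^2).
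\]
Since $\cosh(\pi/2)>2$, we can fix absolute constants $\alpha,c_0>0$ with $\gamma(\alpha)=e^{2c_0}$. Choose $\eta=\pi\alpha d/(2n)$, which is small enough for Step 2 when $d\le cn$ and $c$ is small. By \eqref{eq:zeta},
\[
\prod_{j=1}^d\exp\bigl(-\alpha\cos(\pi t_j/2)\bigr)=(\pi/2)^n\,\zeta^{-n}e^{nV}.
\]
The factors on the left involve different variables, so their product has norm $\gamma(\alpha)^d$. Hence, for $c\le c_0$ small enough,
\[
\norm{\zeta^{-n}}_W\ge(2/\pi)^n\exp\bigl(2c_0d-O(d^2/n)\bigr)\ge(2/\pi)^ne^{cd}.
\]
Finally, $n\ge1/c$, so for small $c$ the error term in \eqref{eq:residue} is at most $(2/\pi)^n$. We conclude that $\norm{\kappa_n(X)}_1\ge(2e^{cd}-1)A_n\ge e^{cd}A_n$.
\end{proof}

\begin{remark}
The inequality $\cosh(\pi/2)>2$ says precisely that $\rho_{\sym}<\pi/2$. The gap noted in \cite{Zha25} between the symmetric bound and the Rademacher law is thus the source of the gain in Step 3.
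\end{remark}

\subsection{Location of the Threshold}

\begin{corollary}\label{cor:threshold}
The following hold in each class as $n\to\infty$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $E_n$ are normed spaces with $1\le\dim E_n=o(n)$, then $\rho_n^\bullet(E_n)\to\pi/2$.
\item Along even $n$, we have $\rho_n^\bullet(\ell_1^{d_n})\to\pi/2$ if and only if $d_n=o(n)$.
\item If $d_n/n\to\infty$, then $\rho_n^\bullet(\ell_1^{d_n})\to\rho_\bullet$.
\end{enumerate}
\end{corollary}

\begin{proof}
By John's theorem, a $d$-dimensional space $E$ carries a Euclidean norm $|\cdot|$ with $\norm{x}\le|x|\le\sqrt d\,\norm{x}$. Hence $\beta_n(E)\le\sqrt{d/n}$. Theorem~\ref{thm:upper} now gives (i), and with it the sufficiency in (ii).

Suppose that $d_n\ge\theta n$ for some $\theta>0$ and infinitely many even $n$. For large such $n$, apply Theorem~\ref{thm:small} with $d=\lfloor\theta'n\rfloor$, where $\theta'=\min(\theta/2,c)$. Along these $n$ we get $\limsup\rho_n^\bullet(\ell_1^{d_n})\le\frac\pi2e^{-c\theta'}<\frac\pi2$. This proves the necessity in (ii).

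Part (iii) follows from Theorem~\ref{thm:lower} and Lemma~\ref{lem:baseline}.
\end{proof}

\section{Applications}\label{sec:applications}

For $1\le p\le\infty$, let $H_n^\bullet(p)$ be the least constant such that
\[
\Bigl\|\bigl(\kappa(X_{i_1},\dots,X_{i_n})\bigr)_{i_1,\dots,i_n\le d}\Bigr\|_{\ell_p}
\le H_n^\bullet(p)\,\E\norm{X}_{\ell_p}^n
\]
for every $d$ and every $\R^d$-valued $X$ in the class $\bullet$ with finite $n$-th moment. The growth rate of this constant jumps at $p=1$.

\begin{corollary}\label{cor:entrywise}
In each class, $H_n^\bullet(1)=C_n^\bullet$. For every fixed $1<p\le\infty$, we have $H_n^\bullet(p)=A_ne^{o(n)}$.
\end{corollary}

\begin{proof}
The case $p=1$ follows from Theorem~\ref{thm:lower} and Lemma~\ref{lem:baseline}. For $p>1$, the lower bound is Lemma~\ref{lem:coin} with $d=1$.

If $1<p<\infty$, the entrywise $\ell_p$ norm is multiplicative on elementary tensors, so it is at most the projective norm. Since $\ell_p$ has type $\min(p,2)$, Theorem~\ref{thm:dichotomy}(ii) applies.

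If $p=\infty$, each entry involves at most $n$ coordinates, so $H_n^\bullet(\infty)\le K_n^\bullet(\ell_\infty^n)$. The maximal inequality for sub-Gaussian variables gives $\beta_n(\ell_\infty^n)\le\sqrt{2\ln(2n)/n}$, and Theorem~\ref{thm:upper} applies.
\end{proof}

\begin{remark}
A Hilbert space has $\beta_n\le n^{-1/2}$. Let $X_1,\dots,X_N$ be independent vectors in a separable real Hilbert space, with finite $n$-th moments. Additivity and shift invariance of cumulants, together with Remark~\ref{rem:infinite}, give
\[
\Bigl\|\kappa_n\Bigl(\sum_{i=1}^NX_i\Bigr)\Bigr\|_\wedge\le A_n\,e^{90n^{7/8}}\sum_{i=1}^N\E\norm{X_i-\E X_i}^n .
\]
The left side is the nuclear norm, so the bound also holds for the Hilbert--Schmidt norm used in \cite{BOS23}.
\end{remark}

\section{Discussion and Conclusion}\label{sec:discussion}

For cumulant tensors, the constants of \cite{Zha25} cannot be lowered by any argument that is valid in every normed space. Once the spaces $\ell_1^d$ are excluded, the three rates merge at $\pi/2$, and centering or symmetry changes the optimal constant by at most a subexponential factor.

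\paragraph{The Role of Subspaces.}
Projective norms can decrease when the underlying space grows, which is why Definition~\ref{def:K} ranges over subspaces. This makes no difference to the result for $\ell_1$, since its coordinate projections are contractions. It does matter for $\ell_\infty$. Grothendieck's inequality bounds the projective norm of a covariance matrix over $\ell_\infty^d$ by $K_G\,\E\norm{X}_\infty^2$, and $K_G<2=C_2^{\raw}$ \cite{Kri79}.

\paragraph{Open Questions.}
We have not optimized the numbers $90$ and $1/4$ in Theorem~\ref{thm:upper}. In its present form that theorem improves on the partition constants only at very large orders, and the true size of the subexponential factor in a space of type $p$ is not determined here. Neither is the optimal rate in $\ell_1^d$ when $d/n$ tends to a positive finite limit. Our results show that, along even orders, it stays below $\pi/2$ by a positive amount, approaches $\pi/2$ as the ratio tends to zero, and approaches $\rho_\bullet$ as the ratio tends to infinity.

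\end{document}
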